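\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{deff}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\ci}{\perp\!\!\!\perp}

\begin{document}
\title{Pairwise Markov random fields with reflection positive summands:\\ a Gaussian-or-tree dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian Markov random fields on any graph, and binomial-thinning Poisson fields on trees, remain Markov when independent copies are added. We show that, under a symmetry assumption, these two examples are typical of all that can happen. Consider a positive pairwise Markov random field with trivial tail on $\mathbb{Z}^d$, or on any graph with enough reflections. Suppose it is the sum of two independent reflection positive fields whose marginals are all equivalent to counting measure, or all to Lebesgue measure, on intervals. If its state space is unbounded in both directions, suppose also that it has exponential moments. We prove that every nontrivial component of its interaction graph either carries a Gaussian field, or is a tree carrying a Poisson, binomial, negative binomial or gamma field. The summands need not be Markov, identically distributed or infinitely divisible. In particular, on $\mathbb{Z}^d$ with $d\geq2$, such a field is Gaussian as soon as all its edges carry an interaction. With a common Poisson marginal, only the tree-structured family of C\^ot\'e, Cossette and Marceau remains. Examples show that the assumptions on reflections, tail, marginals and moments are each needed.
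\end{abstract}

\textbf{Keywords}: Undirected graphical models, convolution, multivariate Poisson distributions, Gaussian free field, reflection positivity, natural exponential families.

\section{Introduction}
\label{sect:intro}

Counts attached to the vertices of a graph are often totals: claims from two portfolios, cases from two periods, a signal and a noise. A dependence model for such data should ideally survive the addition of independent contributions. Markov random fields (MRFs), in the tradition of \cite{besag}, usually do not. Knowing a total on a separating set of vertices does not reveal how it was shared between the summands, and the unknown shares carry dependence across the separator. This obstacle is pointed out in \cite{engelke}, whose authors define graphical models for L\'evy processes through whole sample paths and leave conditional independence at a fixed time uncharacterized.

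Gaussian MRFs with proportional covariances are a classical exception, on every graph. The tree-structured MRFs with Poisson marginals introduced in \cite{cote} are another. They are built by running the binomial thinning dynamics of \cite{mckenzie} along the edges of a tree $\mathcal{T}$, and their distribution is denoted by $\mathrm{MPMRF}(\lambda,\boldsymbol{\alpha},\mathcal{T})$. By Theorem~4 of \cite{cote}, the logarithm of their joint probability generating function is proportional to $\lambda$, so that
\begin{equation}
\mathrm{MPMRF}(\lambda,\boldsymbol{\alpha},\mathcal{T})*\mathrm{MPMRF}(\lambda',\boldsymbol{\alpha},\mathcal{T})=\mathrm{MPMRF}(\lambda+\lambda',\boldsymbol{\alpha},\mathcal{T}).
\label{eq:closure}
\end{equation}
The same exponential form is behind their compound Poisson total and their allocation formulas. The authors of \cite{cote} leave the extension to general graphs to future work. On the square lattice, the standard thinning constructions lose something: the moving-average fields of \cite{silbernagel} can have Poisson marginals but are not Markov, while the marginals of the autoregressive fields reviewed there are not known.

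This paper asks which MRFs can satisfy even one identity such as (\ref{eq:closure}), and on which graphs. Theorem~\ref{th:main} gives the answer for positive pairwise MRFs with trivial tail that are sums of two reflection positive fields, under regularity conditions on the marginals (Definition~\ref{def:regular}). It applies to $\mathbb{Z}^d$, to the triangular and hexagonal lattices and to regular trees, among others. A single cycle of interactions forces the whole connected component to be Gaussian. Without cycles, four more types appear. Under these assumptions, the restriction to trees in \cite{cote} is thus forced by (\ref{eq:closure}), and so is binomial thinning (Corollary~\ref{cor:poisson}). On lattices, we obtain a characterization of Gaussian MRFs in the spirit of \cite{cramer}, in which the sum is assumed to be Markov instead of Gaussian (Corollary~\ref{cor:lattice}).

The closest earlier classifications are one-dimensional and involve a whole convolution semigroup. Additive families of diffusions are studied in \cite{shiga}. In \cite{wolpert}, Poisson and negative binomial branching chains are singled out among stationary reversible infinitely divisible chains, by an argument that uses the Markov property of every convolution root. On graphs, \cite{danielewska} work with multinomial and negative multinomial families that are closed under convolution when the graph is decomposable, and record that the multinomial one fails to be Markov on the four-cycle. Sufficient conditions for a function of a MRF to be a MRF are given in \cite{geiger}. We use a single convolution, assume no parametric form, and obtain the shape of the graph as a conclusion.

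Two known ideas enter the proof. The first is the argument of \cite{burke} for functions of reversible Markov chains, which we combine with the reflection positivity of \cite{fils}. The second is that an exponential family whose one-dimensional margins are all exponential families is very rigid; such families were classified in \cite{barlev}, building on \cite{morris}. Our contribution is to show that intersecting reflections lead from the first situation to the second, and that the resulting non-Gaussian distributions cannot close a cycle.

Section~\ref{sect:main} sets the framework and presents the main theorem with two corollaries. The three steps of its proof occupy Sections~\ref{sect:local}, \ref{sect:laplace} and~\ref{sect:cycles}; the last two hold on arbitrary graphs. Section~\ref{sect:trees} gives a necessary and sufficient condition for homogeneous fields on finite trees. The role of the assumptions is examined in Section~\ref{sect:examples}.

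\section{Sums of independent fields}
\label{sect:main}

\subsection{Graphs, fields and reflections}

Throughout, $\G=(\V,\mathcal{E})$ is a simple undirected graph, finite or countable, with finite degrees. For $W\subseteq\V$, we write $\bS_W=(S_v,\,v\in W)$, and $\partial W$ for the set of vertices outside $W$ with a neighbour in $W$. A field $\bS=(S_v,\,v\in\V)$ has \emph{trivial tail} if the intersection of the $\sigma$-fields $\sigma(\bS_{\V\setminus W})$ over all finite $W$ is trivial. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

We treat discrete and continuous fields together. Let $\mu$ be either the counting measure on $\mathbb{Z}$ or the Lebesgue measure on $\mathbb{R}$. An \emph{interval} is, accordingly, a set of at least two consecutive integers or a nonempty open interval. A random variable \emph{fills} an interval if its distribution is equivalent to the restriction of $\mu$ to that interval.

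\begin{deff}[Pairwise MRF]
\label{def:mrf}
A field $\bS$ with values in an interval $I$ is a pairwise MRF on $\G$ if there are measurable functions $w_v:I\to(0,\infty)$ and $\psi_e:I^2\to(0,\infty)$ such that, for every finite $W\subseteq\V$, the conditional distribution of $\bS_W$ given $\bS_{\V\setminus W}=\boldsymbol{x}_{\V\setminus W}$ has a $\mu^W$-density on $I^W$ proportional to
\begin{equation}
\prod_{v\in W}w_v(x_v)\prod_{e=(u,v)\in\mathcal{E}:\ \{u,v\}\cap W\neq\emptyset}\psi_e(x_u,x_v).
\label{eq:gibbs}
\end{equation}
An edge $e$ is active if $\psi_e$ is not almost everywhere a product of two functions of one variable. The interaction graph of $\bS$ has vertex set $\V$ and the active edges as its edges.
\end{deff}

An edge $(u,v)$ is active exactly when $S_u$ and $S_v$ are dependent given all the other components. Positivity is part of the definition; it gives, for every finite $W$,
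\begin{equation}
\text{the law of $\bS$ is equivalent to }(\mu|_I)^W\otimes(\text{law of }\bS_{\V\setminus W}).
\label{eq:positive}
\end{equation}
For integer-valued fields on a graph without triangles, such as $\mathbb{Z}^d$, the Hammersley--Clifford theorem shows that every MRF with positive conditional probabilities is pairwise.

\begin{deff}[Regular decomposition]
\label{def:regular}
A decomposition $\bS=\bX+\bY$ of an $I$-valued field is regular if $\bX$ and $\bY$ are independent and
\begin{itemize}
\item[\rm(R1)] each $X_v$ and each $Y_v$ fills an interval;
\item[\rm(R2)] $I$ is bounded on at least one side, or each $S_v$ has a finite moment generating function near $0$.
\end{itemize}
\end{deff}

For count random variables, (R2) is automatic, and (R1) says that the marginals of the summands are nondegenerate and have no gaps in their supports.

A \emph{mirror} of $\G$ is an automorphism $\sigma$ of order two, together with a partition $\V=A\cup H\cup\sigma(A)$ in which $H$ is the set of fixed vertices and no edge joins $A$ to $\sigma(A)$. A family of mirrors is \emph{separating} if, for all distinct $v,a\in\V$, one of its members has $v\in H$ and $a\in A$. On $\mathbb{Z}^d$, we always use the reflections in the hyperplanes $\{x_i=k\}$, $k\in\mathbb{Z}$, which form a separating family. On the triangular and hexagonal lattices, one may take the reflections in the lines containing an edge. On an infinite regular tree, one may take the exchanges of two branches at a vertex.

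\begin{deff}[Reflection positivity]
A field $\bX$ is reflection positive for a family of mirrors if, for each of them, $\bX^\sigma=(X_{\sigma(v)},\,v\in\V)$ has the same distribution as $\bX$, and $\E[f(\bX)f(\bX^\sigma)]\geq0$ for every bounded measurable $f$ depending only on the coordinates in $A\cup H$.
\end{deff}

Every field that is invariant under the mirrors and has the global Markov property is reflection positive, since the expectation above is then $\E[\E[f(\bX)|\bX_H]^2]$. So are the weak limits of homogeneous nearest-neighbour models with symmetric pair potentials on even tori; see \cite{fils} and Chapter~17 of \cite{georgii}.

\subsection{The dichotomy}

We first name the non-Gaussian distributions that will appear.

\begin{deff}[Meixner type]
\label{def:meixner}
A field is of Meixner type if, after a change of variable $s\mapsto\pm s+s_0$ common to all vertices, one of the following four descriptions holds for every finite $W$, with a multi-affine polynomial $P_W$ and with $n\in\{1,2,\ldots\}$ or $r>0$ not depending on $W$:
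\begin{itemize}
\item Poisson, binomial or negative binomial type: $\bS_W$ is a count vector whose probability generating function is $\exp P_W(\boldsymbol{t})$, $P_W(\boldsymbol{t})^n$ or $P_W(\boldsymbol{t})^{-r}$, respectively;
\item gamma type: $\bS_W$ is positive and $\E[\e^{-\langle\boldsymbol{t},\bS_W\rangle}]=P_W(\boldsymbol{t})^{-r}$ for $\boldsymbol{t}\in[0,\infty)^W$.
\end{itemize}
\end{deff}

We say that the summands of $\bS=\bX+\bY$ are \emph{convolution powers} of $\bS$ if there is $p\in(0,1)$ such that the joint cumulant generating functions of $\bX_W$ and $\bY_W$ are, up to linear terms, $p$ and $1-p$ times that of $\bS_W$, for every finite $W$.

\begin{theorem}[Gaussian or tree-structured]
\label{th:main}
Let $\G$ have a separating family of mirrors, and let $\bS$ be a pairwise MRF on $\G$ with trivial tail. Suppose that $\bS=\bX+\bY$ is a regular decomposition in which $\bX$ and $\bY$ are reflection positive for this family. Let $U$ be a connected component, with at least two vertices, of the interaction graph of $\bS$. Then either
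\begin{itemize}
\item[\rm(a)] $\bS_U$, $\bX_U$ and $\bY_U$ are Gaussian, or
\item[\rm(b)] $U$ is a tree and $\bS_U$ is of Meixner type.
\end{itemize}
In both cases, $\bX_U$ and $\bY_U$ are convolution powers of $\bS_U$.
\end{theorem}

\begin{proof}
We assemble the results of the next three sections. By Theorem~\ref{th:local}, $X_v\ci\bS\mid S_v$ for every $v$, and this property passes to $\bS_U=\bX_U+\bY_U$. Absorb the factors of the inactive edges into the functions $w_v$. For $W\subseteq U$, the conditional density (\ref{eq:gibbs}) then involves only coordinates in $U$. Hence $\bS_U$ is a pairwise MRF on the connected graph $U$, with all edges active. By Theorem~\ref{th:types}, it is Gaussian or of Meixner type, and its summands are convolution powers of it. In the Gaussian case, this gives (a). In the other case, Theorem~\ref{th:cycles} gives (b).
\end{proof}

\begin{cor}[Lattices]
\label{cor:lattice}
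Let $d\geq2$, and let $\bS$ be a pairwise MRF on $\mathbb{Z}^d$ with trivial tail, whose distribution is invariant under translations and permutations of the axes. Suppose that $\bS=\bX+\bY$ is a regular decomposition with reflection positive summands. Then either each of the three fields has independent components, or the three fields are Gaussian with proportional covariances. For integer-valued fields, only the first case occurs.
\end{cor}

\begin{proof}
By invariance, all edges are active or none is. If all are, the interaction graph is connected and is not a tree, so Theorem~\ref{th:main}(a) applies. If none is, (\ref{eq:gibbs}) shows that $\bS$ has independent components. So do $\bX$ and $\bY$, by Theorem~\ref{th:local} and Lemma~\ref{lem:branching}.
\end{proof}

\begin{cor}[Poisson marginals]
\label{cor:poisson}
Under the assumptions of Theorem~\ref{th:main}, suppose that $S_v\sim\mathrm{Poisson}(\lambda)$ for every $v$. Then the interaction graph is a forest, and the restriction of $\bS$ to any finite subtree $\mathcal{T}$ of this forest has distribution $\mathrm{MPMRF}(\lambda,\boldsymbol{\alpha},\mathcal{T})$ for some $\boldsymbol{\alpha}$ with entries in $[0,1)$.
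\end{cor}

\begin{proof}
By Theorem~\ref{th:main}, each nontrivial component $U$ is a tree and $\bS_U$ is of Poisson type. On an edge $(u,v)$ of $U$, the generating function is therefore $\exp\{\lambda(t_u+t_v-2)+\lambda\alpha(t_u-1)(t_v-1)\}$ for some real $\alpha$, whence
\[
\E[t^{S_v}|S_u=s]=(1-\alpha+\alpha t)^s\,\e^{\lambda(1-\alpha)(t-1)}.
\]
The conditional mean $\alpha s+\lambda(1-\alpha)$ is positive for all $s\geq0$, so $\alpha\in[0,1)$. This is the thinning transition of \cite{cote}.

It remains to see that each $v\in U$ separates its branches, for which we use a standard argument (Chapter~12 of \cite{georgii}). Let $B$ be a component of $U\setminus\{v\}$, let $f$ be a bounded function of $\bS_B$, and let the finite sets $W_n$ increase to $B$. By (\ref{eq:gibbs}), $\E[f|\bS_{U\setminus W_n}]$ is a function of $S_v$ and $\bS_{B\setminus W_n}$. This backward martingale converges. Since $S_v$ is discrete and the tail is trivial, its limit is a function of $S_v$. Hence so is $\E[f|\bS_{U\setminus B}]$. Successive conditioning from a root of $\mathcal{T}$ now gives the stated distribution.
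\end{proof}

\section{Local sharing}
\label{sect:local}

The first step shows that, to guess how the total at a vertex was shared between the summands, the totals at the other vertices are of no use.

\begin{deff}[Local decomposition]
A decomposition $\bS=\bX+\bY$ is local if $X_v\ci\bS\mid S_v$ for every $v\in\V$.
\end{deff}

\begin{theorem}[Local sharing]
\label{th:local}
Let $\bS$ be a pairwise MRF with trivial tail. If $\bS=\bX+\bY$, where $\bX$ and $\bY$ are independent and reflection positive for a separating family of mirrors, then the decomposition is local.
\end{theorem}

\begin{proof}
Fix $v\in\V$ and a bounded measurable function $\varphi$. Let $a\neq v$, and choose a mirror with $v\in H$ and $a\in A$. Put $\bZ=(\bX,\bY)$. For bounded functions $f,g$ of the coordinates of $\bZ$ in $A\cup H$, define
\[
\mathcal{B}(f,g)=\E[f(\bZ)g(\bZ^\sigma)].
\]
This form is symmetric. It is nonnegative on finite sums $\sum_if_i(\bX)g_i(\bY)$, by independence and the Schur product theorem. Such sums are dense in $L^2$, so $\mathcal{B}$ is positive semidefinite.

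Let $f$ be a bounded function of $\bS_{A\cup H}$, and set $g=f-\E[f|\bS_{\V\setminus\{a\}}]$. All neighbours of $a$ lie in $A\cup H$, so (\ref{eq:gibbs}) shows that $g$ is also a function of $\bS_{A\cup H}$. Its mirror image is a function of $\bS_{\sigma(A)\cup H}$ and does not involve $S_a$. Therefore $\mathcal{B}(g,g)=0$. By the Cauchy--Schwarz inequality for $\mathcal{B}$, the variable $g$ is orthogonal to every bounded function of $\bZ_{\sigma(A)\cup H}$. We apply this to $k\,\varphi(X_v)$, where $k$ is a bounded function of $\bS_{\sigma(A)}$, and find
\[
\E[fk\,\varphi(X_v)]=\E\big[\E[fk|\bS_{\V\setminus\{a\}}]\,\varphi(X_v)\big]=\E\big[fk\,\E[\varphi(X_v)|\bS_{\V\setminus\{a\}}]\big].
\]
The products $fk$ span a dense subspace of the square integrable functions of $\bS$. Writing $m(\bS)=\E[\varphi(X_v)|\bS]$, we obtain
\begin{equation}
m(\bS)=\E[\varphi(X_v)|\bS_{\V\setminus\{a\}}]\quad\text{almost surely, for every }a\neq v.
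\label{eq:drop}
\end{equation}

Let $\nu$ be a probability measure equivalent to $\mu|_I$, and let the finite sets $W_n$ increase to $\V\setminus\{v\}$. By (\ref{eq:positive}) and (\ref{eq:drop}), averaging $m$ with respect to $\nu$ in one coordinate of $W_n$ leaves it unchanged almost everywhere. Averaging successively in all of them yields a version $m_n$ of $m$ that does not involve the coordinates in $W_n$. Then $\bar m=\limsup_n m_n$ is a version of $m$ such that $\bar m(s,\bS_{\V\setminus\{v\}})$ is tail measurable for each fixed $s\in I$. It is thus almost surely equal to its expectation $m_0(s)$. By Fubini's theorem and (\ref{eq:positive}) with $W=\{v\}$, we conclude that $m(\bS)=m_0(S_v)$ almost surely.
\end{proof}

Mirrors and tail triviality are not needed in the two remaining steps.

\section{Joint Laplace transform}
\label{sect:laplace}

Let $\bS=\bX+\bY$ be a regular decomposition of a pairwise MRF. If $I$ is bounded on one side, we change sign and origin so that $\inf I=0$, and we put $\Theta_W=(-\infty,0)^W$. Otherwise, $\Theta_W$ is a small open cube centred at the origin. In both cases,
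\[
F(\theta)=\log\E[\e^{\langle\theta,\bS_W\rangle}],\qquad\theta\in\Theta_W,
\]
is finite and analytic for every finite $W$. By independence, so are its analogues $F^X$ and $F^Y$. We write $K_v$, $K_v^X$ and $K_v^Y$ for the cumulant generating functions of $S_v$, $X_v$ and $Y_v$. They are considered on the interior of the interval where $K_v$ is finite, on which they are analytic with positive second derivatives.

\begin{lem}[Branching identity]
\label{lem:branching}
Suppose the decomposition is regular and local. Let $W$ be finite and $v\in W$, and let $\theta'$ denote $\theta\in\Theta_W$ without its coordinate $\theta_v$. There are real functions $a_v$ and $b_v$ such that, for each $\theta'$,
\begin{equation}
\E\big[\e^{\langle\theta',\bS_{W\setminus\{v\}}\rangle}\,\big|\,S_v\big]=\exp\{a_v(\theta')+S_v\,b_v(\theta')\}.
\label{eq:branching}
\end{equation}
The same holds for $\bX$ and for $\bY$, with other functions $a_v^X$ and $a_v^Y$ but the same $b_v$. In particular, if $\bS$ has independent components, so do $\bX$ and $\bY$.
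\end{lem}

\begin{proof}
Let $g_S(S_v)$ be the logarithm of the left-hand side of (\ref{eq:branching}), and define $g_X$ and $g_Y$ likewise. We condition $\e^{\langle\theta',\bS_{W\setminus\{v\}}\rangle}$ on $(X_v,Y_v)$, or equivalently on $(X_v,S_v)$. Independence and locality give two expressions for the result, so that
\[
g_X(X_v)+g_Y(Y_v)=g_S(X_v+Y_v)\quad\text{almost surely}.
\]
By (R1) and Lemma~\ref{lem:pexider} in the appendix, the three functions are almost everywhere affine with a common slope. If $\bS$ has independent components, this slope vanishes. The conditional Laplace transforms of $\bX_{W\setminus\{v\}}$ and $\bY_{W\setminus\{v\}}$ then do not depend on $X_v$ and $Y_v$, which proves the last claim.
\end{proof}

In the language of exponential families, (\ref{eq:branching}) says that every coordinate is a cut. The list of types in the next theorem is therefore part of the classification in \cite{barlev}; we derive directly what we need. We only rely on the theorem of \cite{morris}: a natural exponential family on $\mathbb{R}$ whose variance is a polynomial of degree at most two in its mean is, up to an affine map, a normal, Poisson, binomial, negative binomial, gamma or generalized hyperbolic secant family.

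\begin{theorem}[Five types]
\label{th:types}
Let $\G$ be connected with at least two vertices, and let $\bS$ be a pairwise MRF on $\G$ with all edges active. If $\bS$ has a regular local decomposition, then $\bS$ is Gaussian or of Meixner type, and the summands are convolution powers of $\bS$.
\end{theorem}

\begin{proof}
Put $\eta_v=\theta_v+b_v(\theta')$. Lemma~\ref{lem:branching} gives
\begin{equation}
F(\theta)=a_v(\theta')+K_v(\eta_v),\qquad F^X(\theta)=a_v^X(\theta')+K_v^X(\eta_v).
\label{eq:cut}
\end{equation}
In particular $\partial_vF=K_v'(\eta_v)$, so $\eta_v$ and $b_v$ are analytic. By (\ref{eq:positive}), the Hessian of $F$ is positive definite. Hence $\theta\mapsto(\eta_u,\eta_v)$ is an open map for $u\neq v$. We will use the following consequence three times.
\begin{itemize}
\item[($*$)] If $f$ and $g$ are analytic on intervals, and $f(\eta_u)=g(\eta_v)$ for all $\theta$ in a nonempty open set, then $f$ and $g$ are equal to the same constant.
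\end{itemize}

Call two distinct vertices $u,v$ \emph{linked} if $\partial_u\partial_vF\not\equiv0$ for some finite $W$ containing them. The links connect $\V$. Otherwise, $\V$ splits into nonempty sets $\V_1$ and $\V_2$ with no link between them. Every $F$ is then a sum of a function of the coordinates in $\V_1$ and a function of those in $\V_2$, so $\bS_{\V_1}$ and $\bS_{\V_2}$ are independent. An edge of $\G$ between $\V_1$ and $\V_2$ would then be inactive.

\emph{The summands.} Let $\rho_v=(K_v^X)''/K_v''$, which takes values in $(0,1)$. By (\ref{eq:cut}),
\[
\partial_u\partial_vF^X=\rho_v(\eta_v)\,\partial_u\partial_vF,\qquad u,v\in W.
\]
For linked $u,v$, it follows that $\rho_u(\eta_u)=\rho_v(\eta_v)$ on a nonempty open set. By ($*$) and connectedness, all the $\rho_v$ equal one constant $p$. Thus $F^X-pF$ has zero Hessian, and it tends to zero at the origin. It is therefore linear, and so is $F^Y-(1-p)F$.

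\emph{The case where $I$ is unbounded in both directions.} Apply the conditional Cauchy--Schwarz inequality to (\ref{eq:branching}) at two points $\theta'$, $\theta''$ and their midpoint $\bar\theta$. For almost every $s\in I$,
\[
2a_v(\bar\theta)+2s\,b_v(\bar\theta)\leq a_v(\theta')+a_v(\theta'')+s\,\big(b_v(\theta')+b_v(\theta'')\big).
\]
Letting $s\to\pm\infty$ gives $2b_v(\bar\theta)=b_v(\theta')+b_v(\theta'')$, so $b_v$ has constant partial derivatives. For linked $u,v$, we have
\[
(\partial_ub_v)\,K_v''(\eta_v)=\partial_u\partial_vF=(\partial_vb_u)\,K_u''(\eta_u)\not\equiv0,
\]
and ($*$) shows that $K_v''$ is constant. Every vertex is linked to another, so this holds for all $v$. By (\ref{eq:cut}), every $F$ has a constant Hessian, and $\bS$ is Gaussian.

\emph{The case $\inf I=0$.} Let $V_v$ be the variance function, defined by $K_v''=V_v(K_v')$. Then $\partial_v^2F=V_v(\partial_vF)$. Differentiating twice in $\theta_u$, and using the same identity at $u$, gives
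\[
\partial_u^2\partial_v^2F=V_v''(\partial_vF)\,(\partial_u\partial_vF)^2+V_u'(\partial_uF)\,V_v'(\partial_vF)\,\partial_u\partial_vF .
\]
The left-hand side and the last term are symmetric in $u$ and $v$. For linked vertices, we get $V_u''(K_u'(\eta_u))=V_v''(K_v'(\eta_v))$ on a nonempty open set. By ($*$) and connectedness, $V_v''\equiv2c$ for a constant $c$ that does not depend on $v$. Since $S_v$ fills an interval with left endpoint $0$, Morris's theorem leaves two possibilities.

If $\mu$ is the counting measure, then $V_v(m)=m+cm^2$, and $S_v$ is Poisson ($c=0$), binomial ($c=-1/n$) or negative binomial ($c=1/r$). Put $P=F$ if $c=0$, and $P=\e^{-cF}$ otherwise. The equation $\partial_v^2F=V_v(\partial_vF)$ becomes $\partial_v^2P=\partial_vP$. So $P$ is affine in each $\e^{\theta_v}$.

If $\mu$ is the Lebesgue measure, then $S_v$ is gamma distributed and $V_v(m)=cm^2$, with $c=1/r$. Now $P=\e^{-cF}$ satisfies $\partial_v^2P=0$, and is affine in each $\theta_v$.

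A function on a box that is affine in each variable is a multi-affine polynomial. Hence $\bS$ is of Meixner type.
\end{proof}

\section{Cycles}
\label{sect:cycles}

By (\ref{eq:branching}), the value at a vertex acts linearly on the conditional cumulants of the rest of the field. On a cycle, this value acts through both ends of the remaining path, and the product of the two effects is quadratic. We show that this quadratic term cannot vanish for a field of Meixner type.

\begin{theorem}[Absence of cycles]
\label{th:cycles}
Under the assumptions of Theorem~\ref{th:types}, if $\bS$ is of Meixner type, then $\G$ is a tree.
\end{theorem}

\begin{proof}
Suppose not, and let $C$ be a shortest cycle; it has no chord. Label its vertices $0,\ldots,\ell-1$, with $\ell\geq3$ and indices taken modulo $\ell$. Put $W=C\cup\partial C$. As before, $\inf I=0$.

\medskip\noindent\emph{The discrete types.} By (R1), $I$ contains $0$, $1$ and $2$. Given $\bS_{\partial C}=\boldsymbol{0}$, the probability mass function of $\bS_C$ is proportional to
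\begin{equation}
\prod_{i=0}^{\ell-1}\omega_i(x_i)\,\psi_i(x_i,x_{i+1}).
\label{eq:cycle}
\end{equation}
By moving functions of one variable between the factors, we may assume $\omega_i(0)=1$ and $\psi_i(0,\cdot)=\psi_i(\cdot,0)=1$. Activity then means $\psi_i\not\equiv1$. Let $\kappa_i=\psi_i(1,1)-1$, and, for $j\in I$, let
\[
\Phi_j(\boldsymbol{t})=\sum_{x_1,\ldots,x_{\ell-1}}\psi_0(j,x_1)\,\psi_{\ell-1}(x_{\ell-1},j)\prod_{i=1}^{\ell-2}\psi_i(x_i,x_{i+1})\prod_{i=1}^{\ell-1}\omega_i(x_i)\,t_i^{x_i}.
\]
This series has constant term $1$. Up to a constant factor, it is the generating function of $\bS_{W\setminus\{0\}}$ given $S_0=j$, with the variables of $\partial C$ set to zero. By (\ref{eq:branching}), $\Phi_j\Phi_0^{\,j-1}=\Phi_1^{\,j}$ for $j\geq1$. Consequently,
\begin{equation}
\text{every coefficient of the formal series $\log\Phi_j$ is an affine function of $j\in I$.}
\label{eq:affine}
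\end{equation}
The same holds with any vertex of $C$ in the role of $0$.

The coefficient of $t_1$ in $\log\Phi_j$ is $\omega_1(1)\psi_0(j,1)$. Hence $\psi_0(j,1)=1+j\kappa_0$. In the same way, $\psi_i(j,1)=\psi_i(1,j)=1+j\kappa_i$ for all $i$. If $\kappa_0=0$, then $\psi_0(1,\cdot)\equiv1$, so $\Phi_1=\Phi_0$ when all variables but $t_1$ vanish. By (\ref{eq:affine}), all the $\Phi_j$ agree there, which means $\psi_0\equiv1$. This is excluded. Thus $\kappa_0\neq0$, and likewise $\kappa_i\neq0$ for all $i$.

We now compute modulo the squares $t_1^2,\ldots,t_{\ell-1}^2$. Put $y_i=\omega_i(1)t_i$, with an extra factor $1+j\kappa_0$ for $i=1$ and $1+j\kappa_{\ell-1}$ for $i=\ell-1$. Then
\[
\Phi_j\equiv\sum_{T\subseteq\{1,\ldots,\ell-1\}}\ \prod_{i\in T}y_i\prod_{i:\,\{i,i+1\}\subseteq T}(1+\kappa_i)
\equiv\exp\Bigg(\sum_{1\leq k\leq k'\leq\ell-1}\ \prod_{i=k}^{k'}y_i\prod_{i=k}^{k'-1}\kappa_i\Bigg),
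\]
because both expressions expand into the same sum over families of vertex-disjoint subpaths. The coefficient of $t_1\cdots t_{\ell-1}$ in $\log\Phi_j$ is therefore
\[
(1+j\kappa_0)(1+j\kappa_{\ell-1})\prod_{i=1}^{\ell-2}\kappa_i\prod_{i=1}^{\ell-1}\omega_i(1).
\]
This is not affine in $j\in\{0,1,2\}$, which contradicts (\ref{eq:affine}).

\medskip\noindent\emph{The gamma type.} Here $I=(0,\infty)$ and $\E[\e^{-\langle\boldsymbol{t},\bS_W\rangle}]=P(\boldsymbol{t})^{-r}$. The event $\{\bS_{\partial C}=\boldsymbol{0}\}$ is null, so we first need the behaviour of the density at the origin.

We claim that $P$ contains the monomial $\prod_{v\in W}t_v$. Fix $v\in W$ and write $P=P_0(\boldsymbol{t}')+t_vP_1(\boldsymbol{t}')$. For nonnegative $\boldsymbol{t}'$, we have $P_0\geq1$ and $P_1>0$. After tilting by $\e^{-\langle\boldsymbol{t}',\bS_{W\setminus\{v\}}\rangle}$, the variable $S_v$ is gamma distributed with shape $r$ and rate $P_0/P_1$. Therefore
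\[
\E\Big[\exp\Big(\frac{P_0}{2P_1}S_v-\langle\boldsymbol{t}',\bS_{W\setminus\{v\}}\rangle\Big)\Big]=(P_0/2)^{-r}\leq2^r.
\]
For each $\varepsilon>0$, the event that $S_v>1$ and all the other components of $\bS_W$ are below $\varepsilon$ has a probability $\pi_\varepsilon>0$. Hence $P_0/(2P_1)\leq\varepsilon\|\boldsymbol{t}'\|_1+\log(2^r/\pi_\varepsilon)$, that is, $P_0/P_1=o(\|\boldsymbol{t}'\|_1)$ at infinity. Following a generic ray, we get $\deg P_0\leq\deg P_1$. Every monomial of maximal degree in $P$ thus contains $t_v$. As $v$ is arbitrary, the claim follows.

We may now write $P(\boldsymbol{t})=c_0\,Q(\boldsymbol{y})\prod_vt_v$, where $y_v=1/t_v$, $c_0>0$, and $Q$ is multi-affine with $Q(\boldsymbol{0})=1$. Let $(r)_k=r(r+1)\cdots(r+k-1)$, and let $\mathcal{L}_v$ be the linear map on formal series that replaces $x_v^k$ by $(r)_k\,y_v^k$. Define the series $D(\boldsymbol{x})$ by
\begin{equation}
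\Big(\prod_{v\in W}\mathcal{L}_v\Big)D=Q^{-r}.
\label{eq:borel}
\end{equation}
The coefficients of $Q^{-r}$ grow at most geometrically, so $D$ is entire, with $D(\boldsymbol{0})=1$. For large $\boldsymbol{t}$, termwise integration shows that the Laplace transform of $D(\boldsymbol{x})\prod_vx_v^{r-1}$ is a positive constant times $P^{-r}$. By uniqueness of Laplace transforms, this function is proportional to the density of $\bS_W$.

By (\ref{eq:gibbs}), that density is also the product of a function of $\boldsymbol{x}_{\partial C}$ and of the factors $w_v$ and $\psi_e$ that meet $C$. On a cube $[0,\delta)^W$ where $D>0$, consider the mixed finite difference of $\log D$ in the coordinates of a set $T\subseteq C$ with $|T|\geq2$. It vanishes if $T$ is not an edge. If $T$ is an edge, it does not depend on the coordinates outside $T$. Both statements hold almost everywhere, and then everywhere by continuity. Denote by $D_T$ and $Q_T$ the functions $D$ and $Q$ with the variables outside $T$ set to zero. By inclusion--exclusion, $D_C=\prod_iD_{\{i,i+1\}}/D_{\{i\}}$ near the origin.

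There are constants $\gamma_i$ and $\kappa_i$ such that $Q_{\{i\}}=1-\gamma_iy_i$ and $Q_{\{i,i+1\}}=Q_{\{i\}}Q_{\{i+1\}}-\kappa_iy_iy_{i+1}$. Let $h(x)=\sum_{k\geq0}x^k/(k!\,(r)_k)$. By (\ref{eq:borel}) and Lemma~\ref{lem:weber}(a) in the appendix, $D_{\{i\}}=\e^{\gamma_ix_i}$ and $D_{\{i,i+1\}}=D_{\{i\}}D_{\{i+1\}}h(\kappa_ix_ix_{i+1})$. Hence
\begin{equation}
D_C=\prod_{i=0}^{\ell-1}\e^{\gamma_ix_i}\,h(\kappa_ix_ix_{i+1}).
\label{eq:DC}
\end{equation}
Suppose $\kappa_i=0$. The mixed difference of $\log D$ in $(x_i,x_{i+1})$ then vanishes when the other coordinates are zero, and hence on the whole cube. Written multiplicatively, this is an identity between entire functions, so it holds everywhere. The edge $(i,i+1)$ would then be inactive. Thus $\kappa_i\neq0$ for all $i$.

Finally, we compute $R=\mathcal{L}_{\ell-1}\cdots\mathcal{L}_1D_C$, a formal series in $x_0,y_1,\ldots,y_{\ell-1}$, in two ways. Write $Q_C=Q_0+y_0Q_1$, with $Q_0$ and $Q_1$ free of $y_0$. Since $\mathcal{L}_0R=Q_C^{-r}$, we have
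\begin{equation}
R=Q_0^{-r}\exp(-x_0Q_1/Q_0).
\label{eq:R}
\end{equation}
On the other hand, let $0\leq i\leq\ell-1$, and apply $\mathcal{L}_1,\ldots,\mathcal{L}_i$ to $\prod_{j=1}^{i}\e^{\gamma_jx_j}\prod_{j=0}^{i}h(\kappa_jx_jx_{j+1})$. By induction and Lemma~\ref{lem:weber}(b), the result has the form
\[
u_i\exp(c_ix_0+c_i'x_{i+1})\,h(k_ix_0x_{i+1}),
\]
where $u_i,c_i,c_i',k_i$ are series in $y_1,\ldots,y_i$, the constant term of $u_i$ is $1$, and
\[
k_0=\kappa_0,\qquad k_i=k_{i-1}\kappa_i\Big(\frac{y_i}{1-(\gamma_i+c_{i-1}')y_i}\Big)^2\neq0.
\]
Take $i=\ell-1$, so that $x_{i+1}=x_0$. By (\ref{eq:DC}), the coefficient of $x_0^2$ in $\log R$ is $k_{\ell-1}/r\neq0$. This contradicts (\ref{eq:R}).
\end{proof}

For identically distributed count fields, a mild condition on the edge factors rules out cycles on any graph, with no assumption of symmetry or locality. The condition holds, for instance, when the edge factors are strictly totally positive of order two.

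\begin{theorem}[Count fields on arbitrary graphs]
\label{th:counts}
Let $\bX$ be an integer-valued pairwise MRF on $\G$ with $\min I=0$, such that $\psi_e(0,0)\psi_e(1,1)\neq\psi_e(0,1)\psi_e(1,0)$ for every $e\in\mathcal{E}$. If the sum $\bS$ of two independent copies of $\bX$ is a pairwise MRF on $\G$, then $\G$ is a forest.
\end{theorem}

\begin{proof}
Suppose $C$ is a shortest cycle. Given $\bS_{\partial C}=\boldsymbol{0}$, both copies vanish on $\partial C$. They are then independent on $C$, with weights (\ref{eq:cycle}) normalized as above, and all $\kappa_i\neq0$. For $T\subseteq C$, let $\pi(T)$ be the ratio of the conditional probabilities of $\{\bS_C=\boldsymbol{1}_T\}$ and $\{\bS_C=\boldsymbol{0}\}$. Let $\tau_i=\pm1$ record which copy supplies the unit at $i\in T$. Then
\begin{align*}
\pi(T)&=\prod_{i\in T}\omega_i(1)\sum_{\tau\in\{\pm1\}^T}\ \prod_{i:\,\{i,i+1\}\subseteq T}\Big(1+\frac{\kappa_i}{2}+\frac{\kappa_i}{2}\tau_i\tau_{i+1}\Big)\\
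&=\prod_{i\in T}2\omega_i(1)\Bigg(\prod_{i:\,\{i,i+1\}\subseteq T}\Big(1+\frac{\kappa_i}{2}\Big)+\boldsymbol{1}_{\{T=C\}}\prod_{i\in C}\frac{\kappa_i}{2}\Bigg).
\end{align*}
Since $\bS$ is pairwise, $\pi(T)$ is a product of vertex and edge factors, and these are determined by the sets with $|T|\leq2$. Taking $T=C$ forces $\prod_i\kappa_i=0$, a contradiction.
\end{proof}

\section{Homogeneous fields on trees}
\label{sect:trees}

We now show that all five types occur on trees. Call a field on a tree \emph{homogeneous} if it has the global Markov property and all edges carry the same exchangeable distribution, with a positive $\mu^2$-density on the square of an interval. The tree itself needs no symmetry.

\begin{theorem}[Classification on trees]
\label{th:trees}
Let $\bX$ and $\bY$ be independent homogeneous fields on a finite tree with at least three vertices, and suppose that $\bS=\bX+\bY$ satisfies {\rm(R2)}. Then $\bS$ has the global Markov property if and only if one of the following holds.
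\begin{itemize}
\item[\rm(a)] Both edge distributions are product measures.
\item[\rm(b)] Up to translations and a common change of sign, the cumulant generating functions of the two edge distributions are $r\Lambda$ and $r'\Lambda$, where $r,r'>0$ and $\Lambda(\theta_1,\theta_2)$ is a quadratic form or one of
\[
P(\e^{\theta_1},\e^{\theta_2}),\qquad\log P(\e^{\theta_1},\e^{\theta_2}),\qquad-\log P(\e^{\theta_1},\e^{\theta_2}),\qquad-\log P(\theta_1,\theta_2),
\]
with $P$ multi-affine.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\bS$ is Markov, and let $u,u'$ be two neighbours of a vertex $v$. We argue as in \cite{burke}. For bounded $f$, let $m=\E[f(S_u)|X_v,Y_v]$. The variables $S_u$ and $S_{u'}$ are independent and identically distributed given $(X_v,Y_v)$, and also given $S_v$. Hence
\[
\E[m^2]=\E[f(S_u)f(S_{u'})]=\E\big[\E[m|S_v]^2\big],
\]
and $m$ is a function of $S_v$. Thus $X_v\ci S_u\mid S_v$, and by exchangeability $X_u\ci S_v\mid S_u$. The pair $(S_u,S_v)$ is therefore a pairwise MRF on a single edge, with a regular local decomposition. If this edge is inactive, Lemma~\ref{lem:branching} gives (a). If it is active, Theorem~\ref{th:types} gives (b).

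Conversely, under (a) the components of $\bS$ are independent. Under (b), for any edge $(u,v)$,
\[
\E[\e^{\theta X_v}|X_u]=\exp\{r\,a(\theta)+X_u\,b(\theta)\},
\]
with $a$ and $b$ depending only on $\Lambda$. This follows from the Gaussian regression formula in the first case, from extracting the coefficients in $\e^{\theta_1}$ in the next three, and from inverting a gamma Laplace transform in the last. The same formula holds for $\bY$ with $r'$. Hence the distribution of $S_v$ given $(X_u,Y_u)$ depends only on $S_u$. Generating $(\bX,\bY)$ vertex by vertex from a root shows that $\bS$ is a tree-indexed Markov chain.
\end{proof}

\begin{ex}
Let $\alpha\in(0,1)$ and $z_i=\e^{\theta_i}-1$. The following choices of $\Lambda$ give edge correlation $\alpha$:
\[
\begin{array}{ll}
\text{Gaussian:}&\tfrac12(\theta_1^2+\theta_2^2)+\alpha\theta_1\theta_2;\\[2pt]
\text{Poisson:}&z_1+z_2+\alpha z_1z_2;\\[2pt]
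\text{binomial ($r$ an integer, $0<q<1$):}&\log\{(1+qz_1)(1+qz_2)+\alpha q(1-q)z_1z_2\};\\[2pt]
\text{negative binomial ($q>0$):}&-\log\{(1-qz_1)(1-qz_2)-\alpha q(1+q)z_1z_2\};\\[2pt]
\text{gamma:}&-\log\{(1-\theta_1)(1-\theta_2)-\alpha\theta_1\theta_2\}.
\end{array}
\]
These bivariate distributions are classical; see \cite{wolpert} for the fourth and \cite{kibble} for the fifth. The second, with $r=\lambda$, gives the family of \cite{cote} with a common dependence parameter.
\end{ex}

\section{Examples on the assumptions}
\label{sect:examples}

In each example below, $\bS=\bX+\bY$ is a non-Gaussian pairwise MRF on $\mathbb{Z}^d$, $d\geq2$, with all edges active. All the assumptions of Theorem~\ref{th:main} hold except the one named.

\begin{ex}[Reflection positivity]
Let $\bZ$ be a massive Gaussian free field with unit variances, and let $\xi$ be an independent Laplace variable. Put $X_v=Z_v+(\xi-Z_0)\mathrm{Cov}(Z_v,Z_0)$, and let $\bY$ be an independent copy of $\bX$. With respect to the law of $\sqrt2\,\bZ$, the law of $\bS$ has a positive density that depends only on the coordinate at the origin. So $\bS$ is a pairwise MRF with trivial tail, but $S_0$ is not Gaussian.
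\end{ex}

\begin{ex}[Trivial tail]
Let $d\geq3$. Take two independent massless Gaussian free fields, and add the same independent random sign to all components of the first. The sum has the conditional distributions of a massless free field, but its marginals are not Gaussian.
\end{ex}

\begin{ex}[Condition (R1)]
Let $\bX$ and $\bX'$ be independent high-temperature Ising fields with values in $\{0,1\}$, and let $\bY=2\bX'$. Then $S_v\in\{0,1,2,3\}$ determines $(X_v,X_v')$, so $\bS$ is a pairwise MRF.
\end{ex}

\begin{ex}[Condition (R2)]
Finite moments of all orders cannot replace (R2). Let $q$ be an almost everywhere positive probability density whose characteristic function $\hat q$ is smooth and supported in $(-\frac12,\frac12)$. One may take $q$ proportional to $|f|^2$, with $\hat f$ smooth and supported in $(-\frac14,\frac14)$. Let $\beta_e=1$ on horizontal edges and $\beta_e=5$ on vertical edges of $\mathbb{Z}^2$. For $0<\varepsilon<\frac12$, consider on a finite rectangle the function
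\[
\prod_vq(x_v)\prod_{e=(u,v)}\big(1+2\varepsilon\cos(\beta_e(x_u-x_v))\big).
\]
Expanding the cosines shows that its Fourier transform is
\[
\sum_{k}\varepsilon^{\sum_e|k_e|}\prod_v\hat q(\theta_v+n_v(k)).
\]
Here $k$ assigns a flow in $\{-1,0,1\}$ to each edge, and $n_v(k)$ is its horizontal divergence at $v$ plus five times its vertical divergence. Both divergences lie in $\{-2,\ldots,2\}$, and rows and columns are paths, so $n(k)$ determines $k$. The terms of the sum therefore have disjoint supports.

At $\theta=0$ the sum equals $1$. Setting $\theta$ to zero on a boundary row or column forces $k$ to vanish on all edges that meet it. Hence these functions are consistent probability densities and define a field $\bX$ on $\mathbb{Z}^2$. It is symmetric and Markov across each coordinate line, hence reflection positive. Squaring the Fourier transform shows that the sum of two independent copies has the same form, with $(q*q,\varepsilon^2)$ in place of $(q,\varepsilon)$. For small $\varepsilon$, its tail is trivial by Dobrushin's uniqueness theorem (Chapter~8 of \cite{georgii}). Its marginal density $q*q$ has all moments and is not Gaussian.
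\end{ex}

\section{Conclusion}

Among positive pairwise MRFs with trivial tail, on graphs with a separating family of mirrors, one regular decomposition into reflection positive summands leaves only two kinds of interacting components: Gaussian fields, and fields of Meixner type on trees. Within this class, the family of \cite{cote} is the only one with a common Poisson marginal, and it has no extension to interaction graphs with cycles. This does not exclude lattice MRFs with Poisson marginals. It shows that symmetric pairwise models of this kind must give up the additivity (\ref{eq:closure}).

Two questions remain open. Our results do not cover interactions on larger cliques, such as the unit squares in the fields of \cite{pickard}. Also, without reflections, we have only treated local decompositions and the count fields of Theorem~\ref{th:counts}. We do not know whether translation invariance can replace reflection positivity in Theorem~\ref{th:main} when both summands are themselves pairwise MRFs on $\mathbb{Z}^d$.

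\appendix

\section{Two classical lemmas}

Both facts are known; proofs are included for the forms we use.

\begin{lem}[Pexider's equation]
\label{lem:pexider}
Let $J$ and $J'$ be intervals, and let $f,g,k$ be real measurable functions with $f(x)+g(y)=k(x+y)$ for $\mu^2$-almost all $(x,y)\in J\times J'$. Then $f$, $g$ and $k$ are almost everywhere affine on $J$, $J'$ and $J+J'$, with a common slope.
\end{lem}

\begin{proof}
In the discrete case, $f(x+1)-f(x)=g(y+1)-g(y)$ whenever both sides are defined, and the claim follows. In the continuous case, let $J_n=\{x\in J:|x|+|f(x)|\leq n\}$, and define $J_n'$ likewise from $g$. The function $\boldsymbol{1}_{J_n}*\boldsymbol{1}_{J_n'}$ is continuous, and $|k|\leq2n$ almost everywhere on the open set where it is positive. These open sets increase to $J+J'$. So $k$ is locally essentially bounded, and then so are $f$ and $g$. Applying $\partial_x-\partial_y$ in the sense of distributions gives $f'(x)=g'(y)$. Both sides are therefore the same constant.
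\end{proof}

Part (b) of the next lemma is a formal version of Weber's second exponential integral for Bessel functions.

\begin{lem}[Transforms of Bessel series]
\label{lem:weber}
Let $\mathcal{L}$ replace $x^k$ by $(r)_ky^k$, let $h(x)=\sum_{k\geq0}x^k/(k!\,(r)_k)$, and put $\tilde y=y/(1-\gamma y)$. As identities of formal series, with $\alpha,\beta,\gamma$ free of $x$ and $y$,
\begin{itemize}
\item[\rm(a)] $\mathcal{L}[\e^{\gamma x}g(x)](y)=(1-\gamma y)^{-r}\,\mathcal{L}[g](\tilde y)$ for every series $g$;
\item[\rm(b)] $\mathcal{L}[\e^{\gamma x}h(\alpha x)h(\beta x)](y)=(1-\gamma y)^{-r}\,\e^{(\alpha+\beta)\tilde y}\,h(\alpha\beta\tilde y^2)$.
\end{itemize}
\end{lem}

\begin{proof}
For $g=x^k$, part (a) is the binomial series $\sum_j(r)_{k+j}\gamma^jy^{k+j}/j!=(r)_ky^k(1-\gamma y)^{-r-k}$. It reduces (b) to the case $\gamma=0$. There, comparing the coefficients of $\alpha^i\beta^jy^{i+j}$ leaves
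\[
\frac{(r)_{i+j}}{i!\,j!\,(r)_i(r)_j}=\sum_{k=0}^{\min(i,j)}\frac{1}{(i-k)!\,(j-k)!\,k!\,(r)_k},
\]
which is the Chu--Vandermonde identity.
\end{proof}

\end{document}
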